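# Minimax Regret for Ill-Conditioned Online Linear Regression: How Far Optimistic Follow The Leader Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Follow The Leader (OFTL) has uniform regret at most $n\log\kappa+O(n)$ in $n$-dimensional online linear regression with labels in $[-1,1]$. Here $\kappa\ge1$ bounds either the normalized movement of its iterates or the conditioning of the Gram matrices. We determine how far this guarantee can be improved. For every $n\ge2$, horizon $T$ and $\kappa\ge1$, the minimax regret under either constraint is within $35n$ of $T(1-(\kappa^{n-1}Z)^{-1/T})$, for an explicit $Z\le\min\{\kappa,T\}$. Thus the dependence on large $\kappa$ can be removed from exactly one of the $n$ dimensions. The lower bound comes from an oblivious environment, and the upper bound from aggregating regularized copies of OFTL. As an application, we determine, to the same accuracy, the largest second moment of a self-normalized martingale under the conditioning constraint.

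## 1. Introduction

We study *online linear regression*. In each of $T$ rounds, the environment shows a feature vector $x_t\in\mathbb R^n$, the player predicts $\hat y_t\in\mathbb R$, and a label $y_t\in[-1,1]$ is revealed. The *uniform regret* is
$$\mathcal R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathbb R^n}\sum_{t=1}^T(x_t^\top w-y_t)^2 .$$
Let $X_t=\sum_{s\le t}x_sx_s^\top$ and $Y_t=\sum_{s\le t}y_sx_s$. The leader after round $t$ is $w'_{t+1}=X_t^+Y_t$. OFTL predicts $x_t^\top w_t$, where $w_t=X_t^+Y_{t-1}$.

Putta and Agrawal [11, Theorem 12] bound the regret of OFTL by the movement $\sum_t\|w_t-w'_{t+1}\|^2$, and then by the smallest non-zero eigenvalues $\sigma_{\min}(X_t)$. They point out that the bound becomes large when these eigenvalues are small. An earlier bound of Gaillard et al. [7] has the same weakness. Chen et al. [5] proved that some restriction is necessary: for $n\ge2$, unrestricted features force linear regret. This leaves a quantitative question. How much regret does a given amount of movement or ill-conditioning force?

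### 1.1. Our Contributions

We answer this question up to an additive $35n$, for all $n\ge2$, all horizons and all values $\kappa\ge1$ of the constraint (Theorem 2). One formula covers the whole passage from logarithmic to linear regret.

For $\log\kappa\le\sqrt{T/n}$, the formula shows that OFTL is minimax optimal up to $O(n)$ when $\kappa\le T$, and loses $\log(\kappa/T)\pm O(n)$ otherwise. For fixed $n$, its second-order term changes behavior at $\log\kappa\approx T^{1/2}$ and again at $\log\kappa\approx T^{2/3}$. The same proofs give a sharp bound for self-normalized martingales (Theorem 7). Appendix A compares these results with prior work.

### 1.2. Notation

Norms are Euclidean, logarithms are natural, and $X^+$ is the pseudo-inverse. Our loss is twice that of [11]. Throughout, $n\ge2$. Write
$$\mathcal X_t^2=\operatorname{tr}X_t,\qquad h_t=x_t^\top X_t^+x_t,\qquad \zeta_t=Y_t^\top X_t^+Y_t .$$
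The leverage $h_t$ lies in $[0,1]$. The best loss after $t$ rounds is $\sum_{s\le t}y_s^2-\zeta_t$, so $0\le\zeta_t\le t$. Let
$$\mathcal M_T'^2=\sum_{t=1}^T\|w_t-w'_{t+1}\|^2=\sum_{t=1}^Ty_t^2\|X_t^+x_t\|^2,\qquad \sigma_T=\min_{t\le T:\,X_t\ne0}\sigma_{\min}(X_t).$$
The *normalized movement* and the *conditioning* of a sequence are
$$\mu_T=\frac{\mathcal X_T^2\,\mathcal M_T'^2}{2n^2},\qquad \kappa_T=\frac{\mathcal X_T^2}{n\,\sigma_T}.$$
Both are invariant under a common rescaling of the features. We set both to $0$ if all features vanish.

## 2. Minimax Regret

In this notation, [11, Theorem 12] gives, for OFTL and labels in $[-1,1]$,
$$\mathcal R_T\le n\log(1+2\mu_T)+n. \tag{1}$$

**Lemma 1** *Every sequence satisfies $\mu_T\le\kappa_T$.*

Let $\mathcal V^{\rm cond}(\kappa)$ be the infimum over players of the worst regret on sequences with $\kappa_T\le\kappa$. Define $\mathcal V^{\rm move}(\kappa)$ in the same way with $\mu_T\le\kappa$. The player may know $T$ and $\kappa$. It may also randomize, in which case we take its expected regret.

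### 2.1. New Regret Characterization

For $\kappa\ge1$, with the convention $T^2/0=\infty$, define
$$L=(n-1)\log\kappa,\qquad Z=\min\Big\{\kappa,\ T,\ L+\frac{T^2}{L^2}\Big\},$$
$$\Lambda=L+\log Z,\qquad \Phi=T\big(1-e^{-\Lambda/T}\big).$$
Note that $Z\ge1$ and $L\le\Lambda\le2L$.

**Theorem 2** *For all $n\ge2$, $T\ge1$ and $\kappa\ge1$,*
$$\Phi-35n\ \le\ \mathcal V^{\rm cond}(\kappa)\ \le\ \mathcal V^{\rm move}(\kappa)\ \le\ \Phi+35n .$$

The three inequalities follow from Theorem 5, Lemma 1 and Theorem 6, respectively. Table 1 expands the formula.

**Table 1:** Minimax regret up to $O(1)$ as $T\to\infty$, for fixed $n\ge2$, $\beta$ and $\rho>0$.

| Range | Minimax regret |
|---|---|
| $\kappa\le T$ | $n\log\kappa$ |
| $\kappa\ge T$ and $L\le\sqrt T$ | $(n-1)\log\kappa+\log T$ |
| $L=T^\beta$, $\frac12\le\beta\le\frac23$ | $T(1-e^{-L/T})+(2-2\beta)\log T$ |
| $L=T^\beta$, $\frac23\le\beta<1$ | $T(1-e^{-L/T})+\beta\log T$ |
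| $L=\rho T$ | $(1-e^{-\rho})T+e^{-\rho}\log T$ |

The next statement bounds each feature separately, as in [7].

**Corollary 3** *Let $0<\sigma\le1/n$. On sequences with $\|x_t\|\le1$ for all $t$ and $\sigma_T\ge\sigma$, the minimax regret is $T(1-\sigma^{(n-1)/T})\pm O(n\log(nT))$.*

The gap between (1) and Theorem 2 is a property of OFTL itself.

**Proposition 4** *Let $0\le\log\kappa\le\sqrt{T/n}$. Under either constraint, the worst-case regret of OFTL lies between $n\log\kappa-6n$ and $n\log\kappa+3n$. The minimax regret is $(n-1)\log\kappa+\log\min\{\kappa,T\}\pm O(n)$.*

## 3. A Hard Environment

Our environment draws each label so that the leader's prediction is unbiased. If that prediction is $\theta_t$, the round adds at least $h_t(1-\theta_t^2)$ to the expected regret of any player. We therefore want high leverage, predictions near zero, and short features.

---
**Algorithm 1: Hard environment** (parameters: $\kappa$, an integer $N\ge1$, and $\ell>0$)

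In every round, draw $y_t\in\{-1,1\}$ with conditional mean $\theta_t=x_t^\top w'_t$. For $t>n$, let $M_t=\max_{n<s\le t}\|w'_s\|^2$.

- **Phase 0.** Play the standard basis vectors $e_1,\dots,e_n$.
- **Phase 1.** For each $i=1,\dots,n$, and for $k=1,\dots,N-1$, play $x_t=\sqrt{k/(NM_t)}\,e_i$.
- **Phase 2.** In each remaining round, take a unit vector $v$ with $w'_t\in\mathbb Rv$. Propose a shortest vector $x$ satisfying
$$v^\top x=0,\qquad x^\top X_{t-1}^{-1}x=e^\ell-1 .$$
Play it if $\mathcal X_{t-1}^2+\|x\|^2\le n\kappa$. Otherwise *halt*: play $0$ in this round and all later rounds.

---

### 3.1. New Regret Lower Bound

**Theorem 5** *For all $n\ge2$, $T\ge1$ and $\kappa\ge1$, there is a distribution on sequences with $\kappa_T\le\kappa$ under which every player has $\mathbb E\,\mathcal R_T\ge\Phi-35n$.*

Phase 2 grows the $n-1$ directions orthogonal to the leader, which gives the factor $\kappa^{n-1}$. The factor $Z$ is the growth in the leader's own direction. Fluctuations of the leader supply about $\min\{L,T\}$ of it for free. The rest needs rounds of Phase 1, and each round taken from Phase 2 forfeits about $(L/T)^2$ regret when $L\le T$. This explains the term $L+T^2/L^2$.

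## 4. Aggregated Optimistic Follow The Leader

For $\lambda\ge0$, let $p_t^\lambda=x_t^\top(X_t+\lambda I)^+Y_{t-1}$. Thus $p_t^0$ is the prediction of OFTL. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

---
**Algorithm 2: Aggregated OFTL** (parameter: $\gamma\ge1$)

1. Predict $p_t^0$ up to and including the first round $\tau$ with $\sum_{t\le\tau}y_t^2h_t\ge1$.
2. Set $\lambda_0=0$, and $\lambda_j=ne^{\gamma j}\mathcal X_\tau^2$ for $j\ge1$.
3. For $j\ge0$ and $c\in\{1,2\}$, expert $(j,c)$ predicts $\operatorname{clip}(c\,p_t^{\lambda_j})$ in rounds $t>\tau$. Its prior weight is $\pi_{j,c}=1/(2(j+1)(j+2))$.
4. In rounds $t>\tau$, predict the weighted average of the experts. The weight of $(j,c)$ is proportional to $\pi_{j,c}\exp(-\frac18\cdot\text{its loss in rounds }\tau+1,\dots,t-1)$.

---

### 4.1. New Regret Inequality

**Theorem 6** *Let $n\ge2$ and $\kappa\ge1$. On every sequence with $\mu_T\le\kappa$, Algorithm 2 satisfies*
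$$\mathcal R_T\le\Phi+7n+54\qquad\text{if }\gamma=e^{\Lambda/T},$$
$$\mathcal R_T\le\Phi+7n+54+16\Lambda/T\qquad\text{if }\gamma=1 .$$

The choice $\gamma=1$ needs no knowledge of $T$, $\kappa$ or the feature scale. The proof only uses indices $j\le\log(2\kappa)$, so the list of experts can be truncated when $\kappa$ is known.

One dimension is saved because the best comparator $w^\star$ satisfies $w^{\star\top}X_Tw^\star\le T$. At the scale $\|w^\star\|^{-2}$, the Gram matrix therefore has an eigenvalue of size at most $T$. The experts with $c=2$ serve to replace this $T$ by $L+T^2/L^2$.

## 5. Application: Self-Normalized Martingales

Suppose that $x_t$ is predictable and that $y_t\in[-1,1]$ is a martingale difference sequence. Then $\zeta_T$ is the squared self-normalized norm of the martingale $Y_T$. Let $\mathcal S(\kappa)$ be the supremum of $\mathbb E\,\zeta_T$ over such processes with $\kappa_T\le\kappa$ almost surely. Put
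$$Z_0=1+\min\{L,T\},\qquad \Phi_0=T\big(1-e^{-(L+\log Z_0)/T}\big).$$

**Theorem 7** *For all $n\ge2$, $T\ge1$ and $\kappa\ge1$, we have $|\mathcal S(\kappa)-\Phi_0|\le35n$. In particular, for $\kappa\ge e$, the supremum over all horizons is*
$$(n-1)\log\kappa+\log\log\kappa\pm O(n).$$

When $L\ge T^{2/3}$, Theorems 2 and 7 agree up to $O(n)$. From that point on, pure noise is a worst-case label process for regression, up to $O(n)$ regret.

## 6. Conclusions

For $n\ge2$, we determined the best uniform regret attainable in terms of either quantity in the regression bound of [11], up to an additive multiple of $n$. The coefficient of $\log\kappa$ can be lowered from $n$ to $n-1$ once $\kappa$ exceeds $T$. It cannot be lowered further until the regret begins to saturate at $T$.

We have not identified the term of order $n$, and the constant $35$ is not optimized. It also remains open whether the movement bound for Follow The Approximate Leader [11, Theorem 4] admits a similar saving.

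## Appendix A. Prior Work

### A.1. Upper Bounds

The forecaster $p_t^\lambda$ is due to Vovk [13] and Azoury and Warmuth [2], and Lemma 8 below is its standard analysis. Gaillard et al. [7] treat $\lambda=0$. Their bound pays $\log(1/\sigma_{\min}(X_t))$ at each of the up to $n$ rank increases. If the features are known in advance, no such term is needed [3, 7, 10].

We take from [11] the device of paying for an artificial regularizer with the movement of the iterates. Aggregation over a geometric grid of regularizers is used by Mayo et al. [9]. To these we add the stopping time $\tau$, the doubled experts, and an analysis accurate to $O(n)$ in every regime.

### A.2. Lower Bounds

Lower bounds with leading term $n\log T$ appear in [7, 13], with a precise one-dimensional result in [12]. Random labels whose mean follows the current estimate belong to this line of work. Qian et al. [10] give an instance on which the Vovk–Azoury–Warmuth forecaster has linear regret.

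The closest work is Chen et al. [5]. They show that the unrestricted minimax regret is $\Theta(\log T)$ for $n=1$ and linear for $n\ge2$. The idea of using an adaptive design to inflate $\zeta_T$, which underlies Phase 2, appears there and in Lattimore [8]. Our contribution is to achieve this at the smallest cost in conditioning, up to $O(n)$ regret. We know of no earlier matching bounds in terms of $\sigma_{\min}$ or movement.

### A.3. Self-Normalized Martingales

The classical bounds [1, 6] involve a log-determinant, which corresponds to $n\log\kappa$ here. Whitehouse et al. [14] prove time-uniform tail bounds involving a condition number and an iterated logarithm. Theorem 7 concerns expectations, and identifies the coefficients of both $\log\kappa$ and $\log\log\kappa$. The passage from regret to $\mathbb E\,\zeta_T$ is the one used in [5].

## Appendix B. Auxiliary Results

For $\lambda\ge0$, let $h_t^\lambda=x_t^\top(X_t+\lambda I)^+x_t$ and
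$$F_t^\lambda=\min_w\Big(\lambda\|w\|^2+\sum_{s\le t}(x_s^\top w-y_s)^2\Big)=\sum_{s\le t}y_s^2-Y_t^\top(X_t+\lambda I)^+Y_t .$$

**Lemma 8** *For all $\lambda\ge0$,*
$$(p_t^\lambda-y_t)^2\le F_t^\lambda-F_{t-1}^\lambda+h_t^\lambda\big(y_t^2-(p_t^\lambda)^2\big). \tag{2}$$
*If $x_t\in\operatorname{range}X_{t-1}$, put $a_t=x_t^\top X_{t-1}^+x_t$ and $\theta_t=x_t^\top w'_t$. Then $h_t=a_t/(1+a_t)$ and*
$$F_t^0-F_{t-1}^0=(1-h_t)(y_t-\theta_t)^2,\qquad \|X_t^+x_t\|^2\le\operatorname{tr}X_{t-1}^+-\operatorname{tr}X_t^+ . \tag{3}$$

**Proof** Write $A=X_{t-1}+\lambda I$ and $A'=A+x_tx_t^\top$, and drop the indices on $x,y,h,p$. Note that $Y_{t-1}\in\operatorname{range}A$.

Suppose $x\in\operatorname{range}A$. Put $a=x^\top A^+x$ and $\theta=x^\top A^+Y_{t-1}$. The Sherman–Morrison formula on this range gives
$$A'^+=A^+-\frac{A^+xx^\top A^+}{1+a},\qquad A'^+x=\frac{A^+x}{1+a}.$$
These give the trace inequality, $h=a/(1+a)$ and $p=(1-h)\theta$. They also give
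$$F_t^\lambda-F_{t-1}^\lambda=y^2-2yp-hy^2+(1-h)\theta^2=(1-h)(y-\theta)^2 .$$
Subtracting this from $(p-y)^2$ leaves $hy^2-h(1-h)\theta^2$, which is at most $h(y^2-p^2)$.

Suppose instead $x\notin\operatorname{range}A$. Let $v$ be the projection of $x$ onto $\ker A$, scaled so that $v^\top x=1$. Then $A'v=x$ and $v\in\operatorname{range}A'$, so $A'^+x=v$. Hence $h=1$ and $p=0$, and (2) follows from $F_t^\lambda\ge F_{t-1}^\lambda$. ∎

**Lemma 9** *Let $\phi(q)=1-q+q\log q$ for $q\in(0,1]$.*

*(a) For $h\in[0,1)$, $\ h\le\phi(q)-q\log(1-h)$.*

*(b) For $\ell>0$, $\ \dfrac{\ell^2}{2(1+\ell)^2}\le\phi(e^{-\ell})\le\min\{1,\ell^2/2\}$.*

*(c) For $a,c>0$ and $b\ge0$, $\ \log(a+b)\le\log(a+c)+b/c$.*

**Proof** For (a), the concave function $h+q\log(1-h)$ is largest at $h=1-q$.

For (b), the upper bound follows from $\phi(e^{-\ell})=\int_0^\ell se^{-s}ds$. Since $\phi(1)=\phi'(1)=0$ and $\phi''\ge1$, we have $\phi(q)\ge(1-q)^2/2$. Now use $1-e^{-\ell}\ge\ell/(1+\ell)$.

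For (c), $(a+b)/(a+c)\le1+b/c\le e^{b/c}$. ∎

**Lemma 10** *Let $X\succ0$, $\|v\|=1$ and $a>0$. There is an $x\perp v$ with $x^\top X^{-1}x=a$ and*
$$\|x\|^2\le a\Big(\frac{\det X}{v^\top Xv}\Big)^{1/(n-1)}.$$

**Proof** Let the columns of $U$ be an orthonormal basis of $v^\perp$. The cofactor formula for the inverse of $X^{-1}$, in the basis $(U,v)$, gives $\det(U^\top X^{-1}U)=v^\top Xv/\det X$. The largest eigenvalue of $U^\top X^{-1}U$ is at least the $(n-1)$-th root of this number. Take $x=Uu$ for a suitably scaled top eigenvector $u$. ∎

## Appendix C. Proof of Theorem 5

If $\kappa<2$ or $T<2n$, then $\Phi\le\min\{T,2L\}\le2n$, and the all-zero sequence suffices. So assume $\kappa\ge2$ and $T\ge2n$, and run Algorithm 1 with
$$1\le N\le\min\{\kappa/2,\ T/(2n)\}.$$
We have $\theta_t=0$ in Phases 0 and 2, and $\theta_t^2\le k/N\le1$ in Phase 1. The labels are therefore well defined. They do not depend on the player's predictions.

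After Phase 0, $X_n=I$ and $\|w'_{n+1}\|^2=n$. Let $M=\max_{n<t\le T+1}\|w'_t\|^2$, so that $M\ge n$. After Phase 1, the matrix $X_{nN}$ is diagonal, with entries between $1+(N-1)/(2M)$ and $1+(N-1)/2$. Hence
$$\frac N{2M}I\preceq X_{nN}\preceq NI. \tag{4}$$
In particular, $\mathcal X_{nN}^2\le n\kappa/2$. The halting rule ensures $\mathcal X_T^2\le n\kappa$. Since $\sigma_T=1$, every outcome has $\kappa_T\le\kappa$.

Let $S$ be the number of proposals played in Phase 2. Put
$$T'=T-nN\ge T/2,\qquad h=1-e^{-\ell},\qquad d=\det X_{nN},\qquad W=\log d+Sh .$$
Since $X_{nN}\succeq I$, (4) gives $0\le\log d\le nN$.

**Lemma 11** *We have $\mathbb EM\le8n$, and every player has $\mathbb E\,\mathcal R_T\ge\mathbb EW-18n$.*

**Proof** For $t>n$, we have $w'_{t+1}=w'_t+(y_t-\theta_t)X_t^{-1}x_t$, so the leaders form a martingale. By (3),
$$\mathbb E\|w'_{T+1}\|^2\le n+\mathbb E\sum_{t>n}\|X_t^{-1}x_t\|^2\le2n .$$
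Doob's $L^2$ inequality gives $\mathbb EM\le8n$.

In a round $t>n$, the conditional expected loss of any player is at least $1-\theta_t^2$. By (3), the conditional mean of $F_t^0-F_{t-1}^0$ is $(1-h_t)(1-\theta_t^2)$. As $F_n^0=0$,
$$\mathbb E\,\mathcal R_T\ge\mathbb E\sum_{t>n}h_t(1-\theta_t^2).$$
Phase 2 contributes $Sh$ to this sum.

Consider step $k$ for coordinate $i$ in Phase 1. Since $M_t\ge1$ is non-decreasing, the $i$-th diagonal entry of $X_{t-1}$ is at least $(1+k(k-1)/2)/(NM_t)$. Thus $h_t\le a_t\le2k/(k^2-k+2)\le3/k$. Using $h_t\ge a_t-a_t^2$ and $a_t\ge\log(1+a_t)$, we get
$$h_t(1-\theta_t^2)\ge\log(1+a_t)-\frac9{k^2}-\frac3N .$$
Since $1+a_t=\det X_t/\det X_{t-1}$, the logarithms sum to $\log d$ over Phase 1. The subtracted terms sum to at most $n(9\pi^2/6+3)\le18n$. ∎

**Lemma 12** *Suppose $z\ge1$ satisfies $\log z\le L$ and $z\le4nN+\min\{L,T\}$. If $\ell=(L+\log z)/T'$, then $\mathbb EW\ge T'h-9n$.*

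**Proof** We show that every outcome satisfies
$$W\ge T'h-3n-\log(190M^2). \tag{5}$$
This suffices, because Jensen's inequality gives $\mathbb E\log(190M^2)\le\log190+2\log(8n)\le6n$.

If the environment never halts, then $S=T'$ and (5) holds. Assume that it halts, and put $m=n-1$.

*Length of the proposals.* Let $X$ be the Gram matrix after $k\le S$ rounds of Phase 2, and let $v$ be the unit vector chosen next. Each of these rounds multiplies the determinant by $e^\ell$. By (3), each also increases $\zeta$ by exactly $h$. The current leader $w'$ thus satisfies $w'^\top Xw'=\zeta\ge kh$ and $\|w'\|^2\le M$. Together with (4), this gives
$$v^\top Xv\ge\frac{\max\{N/2,\ kh\}}M\ge\frac{2N+kh}{5M}.$$
By Lemma 10, the next proposal has squared length at most $(e^\ell-1)g_k^{1/m}$, where
$$g_k=\frac{5Md\,e^{k\ell}}{2N+kh}.$$
From $k$ to $k+1$, the denominator grows by a factor of at most $1+h/2\le e^{\ell/2}$. Hence $g_{k+1}\ge e^{\ell/2}g_k$.

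*The halting condition.* The $S+1$ proposals have total squared length above $n\kappa/2$. Using $1-e^{-\ell}\le2m(1-e^{-\ell/(2m)})$,
$$\frac{n\kappa}2<(e^\ell-1)\sum_{k=0}^Sg_k^{1/m}\le\frac{e^\ell-1}{1-e^{-\ell/(2m)}}\,g_S^{1/m}\le2me^\ell g_S^{1/m}.$$
So $g_S\ge(\kappa/4)^me^{-m\ell}$. Taking logarithms,
$$\log d+(S+m)\ell\ge L+\log(2N+Sh)-m\log4-\log(5M).$$
Multiply by $h/\ell\le1$. Since $\log d\ge0$ and $m(1+\log4)\le3n$,
$$W\ge\frac h\ell\big(L+\log(2N+Sh)\big)-3n-\log(5M). \tag{6}$$

*Comparing $2N+Sh$ with $z$.* We have $L\le T'\ell\le2L$ and $h\ge\frac12\min\{\ell,1\}$. Therefore $\frac h\ell L\ge\frac12T'h\ge\frac18\min\{L,T\}$. Combine this with (6), $W\le nN+Sh$ and $n\le M$:
$$\min\{L,T\}\le8(Sh+nN+3n+5M)\le8Sh+72MN .$$
It follows that $z\le8Sh+76MN\le38M(2N+Sh)$. Substitute $\log(2N+Sh)\ge\log z-\log(38M)$ into (6). Since $\frac h\ell(L+\log z)=T'h$, we obtain (5). ∎

**Proof of Theorem 5** Take $z=Z$ and
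$$N=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac\kappa2,\ \frac T{2n},\ \frac{T^2}{L^2}\Big\}\Big\rfloor\Big\}.$$
Then $4nN\ge\min\{\kappa,T,T^2/L^2\}$, which implies $Z\le4nN+\min\{L,T\}$. Also $\log Z\le\log\kappa\le L$. Lemmas 11 and 12 give
$$\mathbb E\,\mathcal R_T\ge f(T')-27n,\qquad\text{where } f(s)=s(1-e^{-\Lambda/s}).$$
For $s\ge T/2$, Lemma 9(b) and $\Lambda\le2L$ give $f'(s)=\phi(e^{-\Lambda/s})\le\min\{1,8L^2/T^2\}$. Either $N=1$ or $N\le T^2/L^2$. In both cases,
$$\Phi-f(T')\le nN\min\{1,8L^2/T^2\}\le8n .$$
This proves the theorem. ∎

## Appendix D. Proof of Theorem 6

If $\tau$ is never reached, (2) gives $\mathcal R_T<1$. Otherwise, (2) shows that the loss in the first $\tau$ rounds is at most $F_\tau^0+2$. We regard every expert as having predicted $p_t^0$ in those rounds.

**Step 1: Choice of expert.** Put $\epsilon=\mathcal X_T^2/(2n\kappa)$. Since $\mu_T\le\kappa$, we have $\epsilon\mathcal M_T'^2\le n$. For $t\le\tau$,
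$$h_t=(X_t^+x_t)^\top X_t(X_t^+x_t)\le\mathcal X_\tau^2\|X_t^+x_t\|^2 .$$
The definition of $\tau$ now gives $\mathcal X_\tau^2\mathcal M_T'^2\ge1$. Hence $n\mathcal X_\tau^2\ge\epsilon$.

Let $w^\star=w'_{T+1}$ and $\zeta=\zeta_T=w^{\star\top}X_Tw^\star$. Set
$$\lambda^\star=\min\{\|w^\star\|^{-2},\ \mathcal X_T^2/n\},$$
where the first term is infinite if $w^\star=0$. Let $j$ be the largest index with $\lambda_j\le\lambda^\star$. Put $\lambda=\lambda_j$ if $j\ge1$, and $\lambda=\epsilon$ if $j=0$. In both cases,
$$e^{\gamma j}\epsilon\le\lambda\le\mathcal X_T^2/n=2\kappa\epsilon,\qquad \lambda^\star<\lambda_{j+1}\le ne^\gamma(\lambda+\mathcal X_\tau^2). \tag{7}$$
Let $R_c$ be the regret of expert $(j,c)$ over all $T$ rounds. Write
$$\bar p_t=\operatorname{clip}(p_t^{\lambda_j}),\qquad B=\tau+\sum_{t>\tau}\bar p_t^2 .$$

**Step 2: From regret to a determinant.** Clipping does not increase the loss. Sum (2) over $t>\tau$, and use $F_\tau^{\lambda_j}\ge F_\tau^0$ and $F_T^{\lambda_j}\le F_T^0+\lambda_j\|w^\star\|^2$:
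$$R_1\le2+\lambda_j\|w^\star\|^2+\sum_{t>\tau}h_t^{\lambda_j}\big(y_t^2-(p_t^{\lambda_j})^2\big).$$
If $j\ge1$, then $\lambda_j\|w^\star\|^2\le1$. If $j=0$, apply $0\le\frac1s-\frac1{s+\epsilon}\le\frac\epsilon{s^2}$ to the non-zero eigenvalues $s$ of $X_t$. This gives $0\le h_t-h_t^\epsilon\le\epsilon\|X_t^+x_t\|^2$, so replacing $h_t$ by $h_t^\epsilon$ costs at most $\epsilon\mathcal M_T'^2\le n$. In both cases,
$$R_1\le2n+\sum_{t>\tau}h_t^\lambda(1-\bar p_t^2).$$
By Lemma 9(a), for every $q\in(0,1]$,
$$R_1\le2n+\phi(q)(T-B)+qD, \tag{8}$$
where
$$D=-\sum_{t>\tau}\log(1-h_t^\lambda)=\log\frac{\det(I+X_T/\lambda)}{\det(I+X_\tau/\lambda)} .$$

**Step 3: Saving one dimension.** Let $s_1\ge\dots\ge s_n\ge0$ be the eigenvalues of $X_T$. By concavity and (7),
$$\sum_{i<n}\log\Big(1+\frac{s_i}\lambda\Big)\le(n-1)\log\frac{3\mathcal X_T^2}{n\lambda}\le L+(n-1)\log6-\gamma j .$$
Also $\det(I+X_\tau/\lambda)\ge1+\mathcal X_\tau^2/\lambda$. The rest of $D$ is therefore at most $\log\big(1+s_n/(\lambda+\mathcal X_\tau^2)\big)$.

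We bound this in two ways. Since $s_n\le\mathcal X_T^2/n$, it is at most $\log(3\kappa)$. Since also $s_n\|w^\star\|^2\le\zeta$, we have $s_n\le(1+\zeta)\lambda^\star$, and (7) bounds it by $\gamma+\log(2n(1+\zeta))$. Hence
$$D\le L+3n-\gamma j+\min\{\log\kappa,\ \gamma+\log(1+\zeta)\}.$$
Taking $q=1$ in (8) gives
$$R_1\le5n+2L. \tag{9}$$
For general $q$, with $u=q\gamma$, we get
$$R_1\le5n+\phi(q)(T-B)+qL+q\log\min\{\kappa,1+\zeta\}+u(1-j). \tag{10}$$

**Step 4: The doubled expert.** Now set $q=e^{-\Lambda/T}$, so that $T\phi(q)+q\Lambda=\Phi$. We claim that
$$\min\{R_1,R_2\}\le\Phi+7n+u(1-j). \tag{11}$$
If $Z=\kappa$ or $Z=T$, this follows from (10) and $1+\zeta\le2T$. So suppose $Z=L+T^2/L^2$.

By (7), $uj\le q\log(2\kappa)\le qL+1\le\Phi+1$. The right side of (11) is thus non-negative, and we may assume $R_2\ge0$. Define the gains over the zero prediction,
$$G_0=\sum_{t\le\tau}\big(y_t^2-(p_t^0-y_t)^2\big)\le\tau,\qquad G_1=\sum_{t>\tau}(2y_t\bar p_t-\bar p_t^2).$$
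Then $R_1=\zeta-G_0-G_1$. Expert $(j,2)$ predicts $\operatorname{clip}(2\bar p_t)$, whose loss is at most $(2\bar p_t-y_t)^2$. Therefore
$$0\le R_2\le\zeta-G_0-2G_1+2\sum_{t>\tau}\bar p_t^2\le2R_1-\zeta+2B .$$
With (9), this gives $1+\zeta\le11n+4L+2B$.

Lemma 9(b) gives $2/\phi(q)\le8+8T^2/L^2$. By Lemma 9(c),
$$\log(1+\zeta)\le\log\Big(11n+4L+\frac2{\phi(q)}\Big)+\phi(q)B\le\log(19nZ)+\phi(q)B .$$
Substitute this into (10). The terms in $B$ have a non-positive sum, and $\log(19n)\le2n$. This proves (11).

**Step 5: Aggregation.** For $y\in[-1,1]$, the function $p\mapsto e^{-(p-y)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality, the total unnormalized weight is multiplied in each round by at most $e^{-(\hat y_t-y_t)^2/8}$. So the algorithm loses at most $8\log(1/\pi_{j,c})$ more than expert $(j,c)$; see [4, Section 3.3]. By Lemma 9(c), for any $u>0$,
$$\mathcal R_T\le R_c+6+16\log(j+2)\le R_c+6+16\log(2+16/u)+uj. \tag{12}$$
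Combining (11) and (12),
$$\mathcal R_T\le\Phi+7n+6+u+16\log(2+16/u).$$
If $\gamma=1/q$, then $u=1$, and $7+16\log18<54$. If $\gamma=1$, then $u=q\le1$ and $2+16/u\le18e^{\Lambda/T}$. Both bounds follow. ∎

## Appendix E. Proofs in Section 2

**Proof of Lemma 1** If the rank does not increase in round $t$, the trace inequality in (3) applies.

Suppose the rank increases. Then $\|X_t^+x_t\|^2\le h_t/\sigma_T\le1/\sigma_T$. The ordered eigenvalues do not decrease, and the one new non-zero eigenvalue is at least $\sigma_T$. So $\operatorname{tr}X_t^+\le\operatorname{tr}X_{t-1}^++1/\sigma_T$. The trace inequality thus holds with an extra $2/\sigma_T$ on the right.

There are at most $n$ rank increases. Summing over $t$ gives $\mathcal M_T'^2\le2n/\sigma_T$, which is the claim. ∎

**Proof of Corollary 3** Every admissible sequence has $\kappa_T\le T/(n\sigma)$. Conversely, take the sequences of Theorem 5 with $\kappa=1/(n\sigma)$ and multiply their features by $\sqrt\sigma$. They then have $\mathcal X_T^2\le1$ and $\sigma_T=\sigma$, so they are admissible. (In the trivial cases of that theorem, any admissible sequence with zero labels suffices.)

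For both values of $\kappa$, we have $|\Lambda-(n-1)\log(1/\sigma)|\le n\log(nT)$. Finally, $\Phi$ is $1$-Lipschitz in $\Lambda$. ∎

**Proof of Proposition 4** The upper bound for OFTL follows from (1) and Lemma 1. If $T<2n$, the claimed lower bound is negative. Otherwise let $k=\lfloor T/n\rfloor-1\ge T/(3n)$ and $\ell=(\log\kappa)/k$.

For each $i$, play $e_i$, followed by $k$ multiples of $e_i$ that each multiply the $i$-th diagonal entry of the Gram matrix by $e^\ell$. Pad with zero features. This sequence has $\kappa_T=\kappa$.

Let the labels be independent fair signs. Then
$$\mathbb E\,\mathcal R_T=\mathbb E\,\zeta_T+\sum_t\mathbb E(p_t^0)^2,\qquad \mathbb E(p_t^0)^2=x_t^\top X_t^+X_{t-1}X_t^+x_t=h_t-h_t^2 .$$
In $nk$ of the rounds, $h_t-h_t^2=e^{-\ell}-e^{-2\ell}\ge\ell-2\ell^2$. Hence
$$\mathbb E\,\mathcal R_T\ge n\log\kappa-\frac{6n^2\log^2\kappa}T\ge n\log\kappa-6n .$$

For the minimax value, note that $L^2\le nT$. This gives $\min\{\kappa,T\}/n\le Z\le\min\{\kappa,T\}$ and $0\le\Lambda-\Phi\le\Lambda^2/(2T)\le2n$. Now apply Theorem 2. ∎

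## Appendix F. Proof of Theorem 7

*Lower bound.* As in Appendix C, we may assume $\kappa\ge2$ and $T\ge2n$. Run Algorithm 1 with $N=1$, and take $z=Z_0$ in Lemma 12. Its hypotheses hold because $\log(1+L)\le L$. Phase 1 is empty, so all labels are fair signs and $\zeta_T=n+Sh\ge W$. The function $s\mapsto s(1-e^{-(L+\log Z_0)/s})$ is $1$-Lipschitz and $T'=T-n$. Therefore
$$\mathbb E\,\zeta_T\ge T'h-9n\ge\Phi_0-10n .$$

*Upper bound.* Put $\bar\zeta=\mathbb E\,\zeta_T$. For any player, $\mathcal R_T=\zeta_T+\sum_t(\hat y_t^2-2\hat y_ty_t)$. Since the labels are martingale differences, $\bar\zeta\le\mathbb E\,\mathcal R_T$ whenever the predictions are bounded. This holds for OFTL and Algorithm 2, because $|p_t^0|\le\sqrt T$.

Applying this to OFTL, with (1) and Lemma 1, gives $\bar\zeta\le2L+3n$. As also $\bar\zeta\le T$, we have $1+\bar\zeta\le4nZ_0$.

Next, run Algorithm 2 with $\gamma=1/q$, where $q=e^{-(L+\log Z_0)/T}$. Inequalities (10) and (12), with $u=1$, give on every outcome
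$$\mathcal R_T\le T\phi(q)+qL+q\log(1+\zeta_T)+5n+54 .$$
This also holds when $\tau$ is not reached. Take expectations and use Jensen's inequality together with $T\phi(q)+q(L+\log Z_0)=\Phi_0$:
$$\bar\zeta\le\Phi_0+\log(4n)+5n+54\le\Phi_0+35n .$$

Finally, $\Phi_0$ increases to $L+\log(1+L)$ as $T\to\infty$. For $\kappa\ge e$, we have $0\le\log(1+L)-\log\log\kappa\le\log n$, which gives the last claim. ∎
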